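\documentclass{llncs}
\usepackage{amsmath, amssymb, hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\FF}{\mathcal{F}}

\begin{document}

\title{Maximum Likelihood Estimates for Gaussian Mixtures Are Always Transcendental}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Am\'endola, Drton and Sturmfels showed that some rational samples have a transcendental maximum likelihood estimate in the mixture model with two Gaussians. We prove transcendence for every algebraic sample, every number of components and every non-trivial critical point. When the sample size exceeds twice the number of parameters, we also find the transcendence degree of the estimator as a function of the data. For $k$ Gaussians in $\RR^n$ it equals $(k-1)\binom{n+2}{2}$, and it does not drop when elementary, Liouvillian or holonomic functions are adjoined. In particular, no coordinate of the estimator has a closed form.
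\end{abstract}

\section{Introduction}

The theorem that gives this paper its name reads as follows.

\begin{theorem}
\label{thm:numbers}
Let $x_1,\ldots,x_N\in\RR^n$ be any sample with algebraic coordinates, and let $k\ge 2$. At every non-trivial critical point of the likelihood function for mixtures of $k$ Gaussians, some entry of a mean vector or of a covariance matrix is a transcendental number.
\end{theorem}

Mixture weights are positive throughout, and a critical point is {\em non-trivial} if its $k$ components are not all equal. This hypothesis is necessary, because at a trivial critical point each component has the mean and covariance of the sample.

Our second theorem measures how transcendental the maximum likelihood estimator (MLE) is as a function of the data $x=(x_1,\ldots,x_N)$. A {\em branch} of the MLE is a real-analytic map, defined on a non-empty connected open set $U\subseteq\RR^{nN}$, that sends each sample to a critical point with $k$ distinct components. By the Implicit Function Theorem, every non-degenerate critical point with distinct components lies on a branch.

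\begin{theorem}
\label{thm:functions}
Let $k\ge2$ and $N\ge k(n+1)(n+2)-1$. On every branch of the MLE, the weights, means and covariances of any $k-1$ components form
\[
(k-1)\binom{n+2}{2}
\]
algebraically independent functions over $\CC(x)$, and the remaining component is a rational function of these and of $x$. The same functions are algebraically independent over every closed-form extension of $\CC(x)$.
\end{theorem}

Closed-form extensions are defined in Section~\ref{sec:closed}. They allow any finite nesting of algebraic functions, exponentials, logarithms, primitives, the Lambert function and solutions of linear differential systems of finite rank. For two univariate Gaussians and $N\ge 11$, the theorem says that $\hat\alpha_1,\hat\mu_1,\hat\sigma_1$ satisfy no non-zero polynomial equation whose coefficients are such functions of the data.

Algebraic statistics describes the difficulty of likelihood inference by the degree of the MLE over the field of the data \cite{DSS}. Am\'endola, Drton and Sturmfels \cite[Theorem~1]{ADS} discovered that this degree does not exist for Gaussian mixtures. Their theorem is the closest predecessor of ours that we know. It concerns $k=2$ and suitably chosen rational samples, and it produces one transcendental coordinate, which might be the weight. Theorem~\ref{thm:numbers} removes the conditions on $k$ and on the sample, and it places the transcendental number among the means and covariances. Theorem~\ref{thm:functions} replaces the statement that the estimator is not algebraic by its exact transcendence degree.

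Later work took the subject in other directions. Grosdos et al.~\cite{GHK} proved transcendence results for the log-concave MLE. Wang introduced Ax's functional transcendence theorem \cite{Ax} into the study of modes of homoscedastic mixtures (see the account in \cite{AR}). Building on this, Am\'endola and Rodriguez \cite{AR} and Okuno \cite{Oku} proved that every Gaussian mixture density has finitely many critical points. We also use Ax's method, but our variables are the data, and our functions are the estimates. Our proof that there is no closed form follows Rosenlicht's approach to transcendental equations \cite{Ros69,Ros76}.

Theorem~\ref{thm:numbers} is proved in Section~\ref{sec:numbers}. Section~\ref{sec:relations} establishes algebraic independence over $\CC(x)$ and constructs branches of local maxima. Section~\ref{sec:closed} passes to closed-form extensions and completes the proof of Theorem~\ref{thm:functions}.

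\section{Differentiating Numbers}
\label{sec:numbers}

We need one result from number theory. It is the standard equivalent form of \cite[Theorem~1.4]{Bak}.

\begin{theorem}[Lindemann--Weierstrass]
\label{thm:LW}
If the algebraic numbers $b_1,\ldots,b_s$ are linearly independent over $\QQ$, then $e^{b_1},\ldots,e^{b_s}$ are algebraically independent over~$\QQ$.
\end{theorem}

The parameter space $\Theta$ consists of all $\theta=(\alpha_j,\mu_j,\Sigma_j)_{j=1}^k$, where the weights $\alpha_j>0$ sum to one, $\mu_j\in\RR^n$, and $\Sigma_j$ is positive definite. Its dimension is
\[
p=kM-1, \qquad\text{where}\quad M=\binom{n+2}{2}.
\]
The mixture density is
\[
f_\theta(y)=\sum_{j=1}^k\frac{\alpha_j\,e^{q_j(y)}}{\sqrt{\det(2\pi\Sigma_j)}},
\qquad
q_j(y)=-\tfrac12(y-\mu_j)^T\Sigma_j^{-1}(y-\mu_j),
\]
and the log-likelihood function is $\ell(\theta)=\sum_i\log f_\theta(x_i)$. Let $\gamma_j(y)$ be the $j$th summand of $f_\theta(y)$ divided by $f_\theta(y)$. We call
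\[
u_{ij}=q_j(x_i)\qquad\text{and}\qquad\gamma_{ij}=\gamma_j(x_i)
\]
the {\em exponents} and the {\em responsibilities}. The critical points of $\ell$ are the solutions of the following equations \cite[Section~9.2.2]{Bis}, for $j=1,\ldots,k$:
\begin{equation}
\label{eq:lik}
\begin{gathered}
N\alpha_j=\sum_i\gamma_{ij},\qquad\qquad N\alpha_j\mu_j=\sum_i\gamma_{ij}x_i,\\
N\alpha_j\Sigma_j=\sum_i\gamma_{ij}(x_i-\mu_j)(x_i-\mu_j)^T .
\end{gathered}
\end{equation}
Equivalently, if $E_j$ denotes expectation under the $j$th Gaussian, then
\begin{equation}
\label{eq:mom}
\sum_i\gamma_{ij}P(x_i)=N\alpha_jE_j[P]\qquad\text{for all polynomials $P$ of degree $\le2$.}
\end{equation}

The proof in \cite{ADS} clears denominators in one likelihood equation and applies Lindemann--Weierstrass to the resulting sum of $2^N$ exponentials. For special data, terms of that sum may cancel. We avoid the expansion by converting Theorem~\ref{thm:LW} into a {\em derivation} of $\RR$, that is, an additive map that obeys the product rule. Derivations adapted to the exponential function are a familiar tool in exponential algebra; see \cite{Kir}.

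\begin{lemma}
\label{lem:D}
For every finite set $S$ of real algebraic numbers there is a derivation $D:\RR\to\RR$ that vanishes on algebraic numbers and satisfies $D(e^u)=u\,e^u$ for all $u\in S$.
\end{lemma}

\begin{proof}
Let $b_1,\ldots,b_s$ be a $\ZZ$-basis of the group generated by $S$. By Theorem~\ref{thm:LW}, the numbers $e^{b_1},\ldots,e^{b_s}$ belong to a transcendence basis of $\RR$ over $\QQ$. In characteristic zero, a derivation can be prescribed arbitrarily on a transcendence basis, and it vanishes on all algebraic numbers. Choose $D$ with $D(e^{b_t})=b_te^{b_t}$ for all $t$. The map $u\mapsto D(e^u)/e^u$ is additive, so it is the identity on $S$. \qed
\end{proof}

Applied to the likelihood equations, this derivation produces a sum of squares.

\begin{proposition}
\label{prop:squares}
Let $u_{ij}$ be real algebraic numbers, let $c_j>0$ be algebraic, let $\alpha_j>0$ be real, and put
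\[
\gamma_{ij}=\frac{\alpha_jc_je^{u_{ij}}}{\sum_l\alpha_lc_le^{u_{il}}}\qquad(1\le i\le N,\ 1\le j\le k).
\]
Assume that either {\rm (i)} $\sum_i\gamma_{ij}=N\alpha_j$ for all $j$, or {\rm (ii)} all $\alpha_j$ are algebraic. If $\sum_{i,j}\gamma_{ij}u_{ij}$ is algebraic, then $u_{i1}=\cdots=u_{ik}$ for every $i$.
\end{proposition}

\begin{proof}
Take $D$ from Lemma~\ref{lem:D} for the set of all $u_{ij}$, and put
\[
a_j=\frac{D\alpha_j}{\alpha_j},\qquad \bar a_i=\sum_j\gamma_{ij}a_j,\qquad \bar u_i=\sum_j\gamma_{ij}u_{ij}.
\]
These are real numbers. The quotient rule gives
\begin{equation}
\label{eq:Dgamma}
D\gamma_{ij}=\gamma_{ij}\,(u_{ij}-\bar u_i+a_j-\bar a_i).
\end{equation}
We apply $D$ to the algebraic number $\sum_{i,j}\gamma_{ij}u_{ij}$. Since $Du_{ij}=0$ and $\sum_j\gamma_{ij}=1$, the result is
\begin{equation}
\label{eq:squares}
0=\sum_{i,j}\gamma_{ij}(u_{ij}-\bar u_i)^2+\sum_{i,j}\gamma_{ij}(u_{ij}-\bar u_i)\,a_j .
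\end{equation}
In case (ii) all $a_j$ vanish, so the second sum is zero. In case (i) we apply $D$ to $\sum_i\gamma_{ij}=N\alpha_j$ and use (\ref{eq:Dgamma}). The term $N\alpha_ja_j$ appears on both sides, and what remains is
\[
\sum_i\gamma_{ij}(u_{ij}-\bar u_i)=\sum_i\gamma_{ij}\bar a_i .
\]
Multiplying by $a_j$ and summing over $j$, we find that the second sum in (\ref{eq:squares}) equals $\sum_i\bar a_i^2$. In both cases it is non-negative, so the first sum vanishes. All $\gamma_{ij}$ are positive, and hence $u_{ij}=\bar u_i$ for all $i$ and $j$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:numbers}]
Consider a critical point at which all $\mu_j$ and $\Sigma_j$ have algebraic entries. Nothing is assumed about the weights. The exponents $u_{ij}$ and the numbers $c_j=(\det\Sigma_j)^{-1/2}$ are algebraic, and condition (i) of Proposition~\ref{prop:squares} is part of (\ref{eq:lik}). Take $P=q_j$ in (\ref{eq:mom}) and sum over $j$. Since $E_j[q_j]=-n/2$, we get
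\begin{equation}
\label{eq:scale}
\sum_{i,j}\gamma_{ij}u_{ij}=-\frac{nN}{2}.
\end{equation}
By Proposition~\ref{prop:squares}, $u_{ij}$ does not depend on $j$. Then $\gamma_{ij}$ does not depend on $i$, and (\ref{eq:lik}) shows that every $\mu_j$ is the sample mean and every $\Sigma_j$ is the sample covariance. The critical point is trivial. \qed
\end{proof}

\begin{remark} \rm
The argument also covers the usual submodels. Suppose that the weights are free, or are fixed algebraic numbers, and that the model is preserved when all $\Sigma_j$ are multiplied by a common $t>0$. Equal, diagonal and spherical covariances are examples. Differentiating in $t$ gives (\ref{eq:scale}) at every critical point. So the conclusion of Theorem~\ref{thm:numbers} holds for every algebraic sample on which no non-zero polynomial of degree $\le2$ vanishes, since $u_{i1}=\cdots=u_{ik}$ then forces $q_1=\cdots=q_k$.

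If instead $\Sigma_1=\cdots=\Sigma_k=I$ is known, use the exponents $u_{ij}=\mu_j^Tx_i-|\mu_j|^2/2$. With free weights, the likelihood equations give $\sum\gamma_{ij}u_{ij}=\frac N2\sum\alpha_j|\mu_j|^2$. By case (ii), every non-trivial critical point for algebraic data has a transcendental weight or mean coordinate. This includes every finitely supported nonparametric MLE with at least two atoms.
\end{remark}

\begin{example} \rm
\label{ex:four}
Take $k=2$ and the sample $(1,\,1.2,\,2,\,2.2)$ from \cite[Section~3]{ADS}. We look for a critical point with weights $1/2$, means $1.6\pm t$ and common variance $0.26-t^2$. By symmetry, (\ref{eq:lik}) reduces to
\[
t=0.2\,\tanh\frac{0.4\,t}{0.26-t^2}+0.3\,\tanh\frac{0.6\,t}{0.26-t^2}.
\]
For $0.5-10^{-17}\le t\le 0.5$, both arguments exceed $19.9$. The right-hand side then lies between $0.5-e^{-39.8}$ and $0.5$, and $e^{-39.8}<10^{-17}$. So there is a solution $t$ in this interval. It is transcendental by Theorem~\ref{thm:numbers}. Hence both means and the variance are transcendental, although they are within $10^{-17}$ of $1.1$, $2.1$ and $0.01$. The weights are rational, so Theorem~\ref{thm:numbers} cannot hold for every coordinate.
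\end{example}

\section{Few Algebraic Relations}
\label{sec:relations}

We now let the data vary. Summing (\ref{eq:mom}) over $j$ shows that the fitted mixture has the same moments of order at most two as the sample:
\begin{equation}
\label{eq:match}
\sum_j\alpha_jE_j[P]=\frac1N\sum_iP(x_i)\qquad\text{whenever $\deg P\le2$.}
\end{equation}
These are $M$ polynomial relations between the data and the MLE.

\begin{problem}
Does the MLE satisfy any polynomial relation that does not follow from~(\ref{eq:match})?
\end{problem}

For $N>2p$, which is the bound in Theorem~\ref{thm:functions}, the answer is no. We shall deduce this from a stronger statement about the responsibilities. Put
\[
r=N(k-1).
\]
On a branch $\hat\theta:U\to\Theta$, all exponents and responsibilities are analytic functions of $x$. We write $\gamma$ for the vector of the $r$ functions $\gamma_{ij}$ with $j<k$, and we call the branch {\em free} if these are algebraically independent over $\CC(x)$. By analyticity, shrinking $U$ does not affect this property.

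\begin{theorem}
\label{thm:free}
{\rm (a)} If $N>2p$, then every branch is free.

\noindent
{\rm (b)} If $N\ge k(n+1)$, then there exists a free branch that consists of non-degenerate local maxima.
\end{theorem}

We first recall the tools of Ax \cite{Ax}. Let $\FF$ be the fraction field of the ring of complex-valued real-analytic functions on $U$. The symbol $\partial$ stands for any of the $nN$ partial derivatives. A subfield $K\supseteq\CC$ of $\FF$ is {\em differential} if it is stable under every $\partial$. For such $K$, let $\Omega_K$ be the $\FF$-vector space of K\"ahler differentials of $\FF$ over $K$. The following facts are in \cite[Section~1]{Ros76}.
\begin{itemize}
\item[(A1)] Elements $g_1,\ldots,g_s\in\FF$ are algebraically independent over $K$ if and only if $dg_1,\ldots,dg_s$ are linearly independent in $\Omega_K$.
\item[(A2)] Each $\partial$ induces an additive map $\partial^1:\Omega_K\to\Omega_K$ such that $\partial^1(f\,dg)=(\partial f)\,dg+f\,d(\partial g)$.
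\item[(A3)] If $c_1,\ldots,c_s\in K$ are linearly independent over $\QQ$ and $\sum_tc_t\,dg_t/g_t=dh$, then $h$ and all $g_t$ are algebraic over $K$.
\end{itemize}
For $j<k$ we set
\[
v_{ij}=u_{ij}-u_{ik}\in\FF,\qquad\omega_{ij}=e^{-v_{ij}}\,d(e^{v_{ij}})-dv_{ij}\in\Omega_K,
\]
and we collect these in vectors $v$ and $\omega$ of length $r$. Given $m=(m_{ij})\in\CC^r$, we put $m_{ik}=-\sum_{j<k}m_{ij}$, so that
\[
m^Tv=\sum_{i=1}^N\sum_{j=1}^km_{ij}u_{ij}.
\]
The next lemma is Ax's argument, in the form that we need.

\begin{lemma}
\label{lem:ax}
Let $K$ be a differential subfield and $R=\{m\in\CC^r:m^T\omega=0\}$. Then $R$ spans the space of all $\FF$-linear relations among the $\omega_{ij}$, and $m^Tv$ is algebraic over $K$ for every $m\in R$.
\end{lemma}

\begin{proof}
From (A2) we get $\partial^1(dg/g)=d(\partial g/g)$, and hence $\partial^1\omega_{ij}=0$. The space of relations in $\FF^r$ is therefore stable under every $\partial$. Take its basis in reduced row echelon form. The derivative of a basis vector is a relation that vanishes in all pivot positions, so it is zero. Thus the basis lies in $\CC^r$.

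Given $m\in R$, let $c_1,\ldots,c_s$ be a $\ZZ$-basis of the group generated by its entries, and write $m=\sum_tc_tm^{(t)}$ with $m^{(t)}\in\ZZ^r$. With $g_t=\exp(v^Tm^{(t)})$, the relation $m^T\omega=0$ reads $\sum_tc_t\,dg_t/g_t=d(m^Tv)$. Now apply (A3). \qed
\end{proof}

By (\ref{eq:lik}), the parameters and the $v_{ij}$ lie in the field $\CC(x,\gamma)$. So do the functions
\begin{equation}
\label{eq:exp}
e^{2v_{ij}}=\frac{1}{\rho_j}\Bigl(\frac{\gamma_{ij}}{\gamma_{ik}}\Bigr)^2,
\qquad\text{where}\quad
\rho_j=\frac{\alpha_j^2\det\Sigma_k}{\alpha_k^2\det\Sigma_j}.
\end{equation}
This reduces Theorem~\ref{thm:free} to a linear question.

\begin{lemma}
\label{lem:criterion}
A branch is free if $m^Tv$ is non-constant for every non-zero $m\in\RR^r$.
\end{lemma}

\begin{proof}
Use Lemma~\ref{lem:ax} with $K=\CC$. If $m\in R$, then $m^Tv$ is constant. Taking real and imaginary parts gives $m=0$. So the $\omega_{ij}$ are linearly independent in $\Omega_\CC$. Each $\partial$ defines a linear form $dg\mapsto\partial g$ on $\Omega_\CC$. These forms annihilate all $\omega_{ij}$, and they are dual to the differentials $dx$ of the $nN$ coordinates. Hence the $r+nN$ entries of $\omega$ and $dx$ are linearly independent. By (\ref{eq:exp}), they lie in the span of the $r+nN$ entries of $d\gamma$ and $dx$. The latter are then independent as well, and (A1) finishes the proof. \qed
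\end{proof}

To verify this condition, we move the data while holding the estimate fixed. Step~2 below is close in spirit to the theorem of Polyanskiy and Sellke \cite{PS} that the univariate nonparametric MLE has an absolutely continuous law when the sample is large compared to the number of atoms.

\begin{proof}[of Theorem~\ref{thm:free}(a)]
Suppose that $m\in\RR^r$ and that $m^Tv$ is constant. We must show that $m=0$. Shrink $U$ so that $\hat\theta$ has constant rank $p'\le p$. In Steps 1--3 we fix an arbitrary $\theta\in\hat\theta(U)$. Its fiber $X=\hat\theta^{-1}(\theta)$ is a manifold of codimension~$p'$.

\smallskip\noindent
{\em Step 1: equations for the fiber.}
Let $\psi:\RR^n\to\RR^p$ list the products of the functions $\gamma_j(y)$ with the $M$ monomials of degree $\le2$, leaving out $\gamma_k(y)\cdot1$. By (\ref{eq:mom}), there is a vector $\tau\in\RR^p$ such that every $x\in X$ satisfies
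\begin{equation}
\label{eq:fiber}
\psi(x_1)+\cdots+\psi(x_N)=\tau .
\end{equation}
We claim that
\begin{equation}
\label{eq:indep}
\text{$\xi^T\psi$ is non-constant for every non-zero $\xi\in\RR^p$.}
\end{equation}
Indeed, $\xi^T\psi=\sum_jP_j\gamma_j$ for polynomials $P_j$ with $P_k(0)=0$. If this equals a constant $c$, then $\sum_j(P_j-c)\,\alpha_j(\det\Sigma_j)^{-1/2}e^{q_j}=0$. The components are distinct, so $q_j-q_l$ is non-constant for $j\ne l$. If the sum had non-zero terms, one of them would dominate all others along a general ray. Thus every $P_j$ equals $c=P_k(0)=0$, which proves (\ref{eq:indep}).

Call $(y_1,\ldots,y_p)\in(\RR^n)^p$ {\em spanning} if the columns of the Jacobian matrices $\psi'(y_1),\ldots,\psi'(y_p)$ together span $\RR^p$. Spanning tuples exist by (\ref{eq:indep}). By analyticity, they form a dense open set.

\smallskip\noindent
{\em Step 2: $\hat\theta$ is a submersion.}
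At some point of $X$, choose $p'$ independent columns of the Jacobian of $\hat\theta$. They involve at most $p$ data points, and after relabeling these are among $x_1,\ldots,x_p$. Near that point, the projection of $X$ that forgets $x_1,\ldots,x_p$ is a submersion. So there is a nearby point of $X$ at which $(x_{p+1},\ldots,x_{2p})$ is spanning. Around this new point, (\ref{eq:fiber}) defines a manifold of codimension $p$ that contains $X$. Hence $p'=p$, and the two manifolds agree locally. In particular, $\hat\theta(U)$ is open in $\Theta$.

Replace $X$ by a small neighborhood of the new point. Its tangent spaces are given by $\sum_i\psi'(x_i)\dot x_i=0$, a system of rank $p$. The projection that forgets $p$ of the data points is therefore a submersion exactly where these points are spanning. We conclude that $(x_1,\ldots,x_p)$ and $(x_{p+1},\ldots,x_{2p})$ are both spanning throughout $X$, and that forgetting either tuple is a submersion.

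\smallskip\noindent
{\em Step 3: a constant Lagrange multiplier.}
Put $Q_i=\sum_{j=1}^km_{ij}q_j$. By assumption, $\sum_iQ_i(x_i)$ is constant on $X$. So for each $x\in X$ there is a vector $\xi(x)\in\RR^p$ with
\begin{equation}
\label{eq:lagrange}
Q_i'(x_i)=\xi(x)^T\psi'(x_i)\qquad\text{for }i=1,\ldots,N.
\end{equation}
Since $(x_1,\ldots,x_p)$ is spanning, $\xi(x)$ is determined by $x_1,\ldots,x_p$. Recall that $N>2p$. Starting from any $x\in X$, we can keep $x_1,\ldots,x_p$ fixed, move $x_N$ through an open set, and stay in $X$ by adjusting $x_{p+1},\ldots,x_{2p}$. By (\ref{eq:lagrange}) and analyticity, $Q_N-\xi(x)^T\psi$ is constant on $\RR^n$. By (\ref{eq:indep}), only one vector can have this property. Thus $\xi(x)=\xi$ does not depend on $x$.

Each $x_i$ ranges over an open set as $x$ ranges over $X$. Hence (\ref{eq:lagrange}) gives $Q_i'=\xi^T\psi'$ on $\RR^n$ for all $i$. It follows that the Hessian $-\sum_jm_{ij}\Sigma_j^{-1}$ of $Q_i$ is the same for all $i$. This conclusion is not affected by the relabeling in Step~2.

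\smallskip\noindent
{\em Step 4: varying $\theta$.}
Step 3 holds for every $\theta$ in the open set $\hat\theta(U)$, where the $\Sigma_j$ can be rescaled separately. So $m_{ij}=m_j$ does not depend on $i$. By (\ref{eq:match}),
\[
m^Tv=-\frac N2\sum_{j,l}m_j\alpha_l\Bigl[\operatorname{tr}(\Sigma_j^{-1}\Sigma_l)+(\mu_l-\mu_j)^T\Sigma_j^{-1}(\mu_l-\mu_j)\Bigr].
\]
The right-hand side is a rational function of $\theta$. It is constant on $\hat\theta(U)$, and hence on $\Theta$. Replace one $\Sigma_j$ by $\varepsilon\Sigma_j$. Since $k\ge2$, the coefficient of $1/\varepsilon$ is $m_j$ times a negative number. Therefore $m_j=0$ for all $j$, and Lemma~\ref{lem:criterion} applies. \qed
\end{proof}

For part (b) we use well-separated clusters, as in \cite[Section~3]{ADS}. A {\em clustering} is a partition of $\{1,\ldots,N\}$ into sets $I_1,\ldots,I_k$, each of size at least $n+1$. Its {\em hard assignment} $\gamma^0$ has $\gamma^0_{ij}=1$ for $i\in I_j$ and $\gamma^0_{ij}=0$ otherwise. Substituting $\gamma^0$ into (\ref{eq:lik}) defines parameters $\theta^0(x)$, namely the proportions, means and covariances of the clusters. They lie in $\Theta$ when each cluster affinely spans $\RR^n$. The corresponding exponents $u^0_{ij}$ are rational functions of $x$.

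We shall twice {\em shrink the cluster $I_l$}. This means that we fix points $z_i$, $i\in I_l$, with mean $0$ and covariance matrix $I$, put $x_i=\varepsilon z_i$ for $i\in I_l$, and let $\varepsilon\to0$. The other data points stay fixed in general position.

\begin{proof}[of Theorem~\ref{thm:free}(b)]
Fix a clustering and distinct vectors $w_1,\ldots,w_k\in\RR^n$. Put $x_i=z_i+tw_j$ for $i\in I_j$. Here $t>t_0$, and $z$ ranges over a small open ball around a sample $z^*$ whose clusters affinely span $\RR^n$. These samples $x$ form a convex open set $U$.

Use the coordinates $(\alpha_j,\mu_j-tw_j,\Sigma_j)$ on $\Theta$. In these coordinates, the function
\[
\ell^0=\sum_j\sum_{i\in I_j}\Bigl(\log\alpha_j-\tfrac12\log\det(2\pi\Sigma_j)+u_{ij}\Bigr)
\]
does not depend on $t$, and it has a non-degenerate maximum at $\theta^0(z)$. We may assume that its Hessian is uniformly negative definite on a closed ball $B$ around $\theta^0(z^*)$, and that all $\theta^0(z)$ lie in the concentric ball of half the radius. On $B$, the exponent $u_{ij}$ is bounded if $i\in I_j$, and for large $t$ it is at most $-2\delta t^2$ otherwise, with a fixed $\delta>0$. Its derivatives grow at most polynomially in $t$. Hence $\ell-\ell^0=O(e^{-\delta t^2})$ in the $C^2$-norm on $B$.

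For large $t_0$, it follows that $\ell$ has exactly one critical point in $B$. This is a non-degenerate local maximum with distinct components. In the original coordinates it is the only critical point within a fixed distance of $\theta^0(x)$, so it depends only on $x$. By the Implicit Function Theorem it defines a branch, and $\hat\theta(x)=\theta^0(x)+O(e^{-\delta t^2})$.

Suppose that $m^Tv$ equals a constant $c$ on this branch. For fixed $z$ we have $u_{ij}-u^0_{ij}\to0$ as $t\to\infty$. So $\sum m_{ij}u^0_{ij}$ tends to $c$. It is a polynomial in $t$, and thus it equals $c$ on $U$. Being rational in $x$, it equals $c$ identically. Multiply this identity by $\varepsilon^2$ and shrink $I_l$. The limit is
\[
\sum_{i\notin I_l}m_{il}\,|x_i|^2=0,
\]
so $m_{il}=0$ whenever $i\notin I_l$. Each row $(m_{i1},\ldots,m_{ik})$ now has at most one non-zero entry, and it sums to zero. Hence $m=0$, and Lemma~\ref{lem:criterion} applies. \qed
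\end{proof}

\section{No Closed Form}
\label{sec:closed}

A transcendental function may still be given by a simple formula. Failing that, it may be holonomic, meaning that its derivatives span a finite-dimensional space over $\CC(x)$. Holonomic functions can be evaluated by the methods of \cite{HGD}. We now exclude both possibilities for the MLE.

\begin{definition} \rm
A {\em closed-form extension} of $\CC(x)$ is the last field in a finite tower of differential subfields of $\FF$ that starts at $\CC(x)$, and in which each step $K\subseteq K'$ is of one of two types:
\begin{itemize}
\item[(I)] the transcendence degree of $K'$ over $K$ is less than $r=N(k-1)$;
\item[(II)] $K'$ is generated over $K$ by the entries of an invertible matrix $Y$ such that $(\partial Y)Y^{-1}$ has entries in $K$ for every $\partial$.
\end{itemize}
The domain $U$ may be shrunk beforehand, so singularities play no role.
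\end{definition}

Type (I) covers algebraic extensions and functions whose first partial derivatives lie in $K$. It also covers $\phi(g)$, where $g\in K$ and $\phi$ solves an algebraic differential equation of order less than $r$. The exponential, the logarithm, the Lambert function and elliptic functions all have order one. Type (II) covers holonomic functions of any rank. It also covers $\phi(g)$ when $\phi$ solves a linear differential equation of any order with polynomial coefficients.

For the rest of this section, we fix a free branch with $N\ge k(n+1)$. The main point is the following dichotomy. Statements of this kind underlie the proofs by Nishioka \cite{Nis} and Umemura \cite{Ume} that the first Painlev\'e equation is irreducible.

\begin{theorem}
\label{thm:dichotomy}
Let $K$ be any differential subfield of $\FF$ that contains $\CC(x)$. Then the $r$ entries of $\gamma$ are either algebraically independent over $K$ or all algebraic over~$K$.
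\end{theorem}

Since the branch is free, we may treat $x$ and $\gamma$ as independent variables. The parameters and exponents are the rational functions of $(x,\gamma)$ defined by (\ref{eq:lik}). In particular, an identity in $\CC(x,\gamma)$ can be evaluated at hard assignments, even though the branch never attains them.

In $\Omega_K$ we have $dx=0$, and (\ref{eq:exp}) gives
\begin{equation}
\label{eq:omega}
\omega_{ij}=\Bigl(\frac{d\gamma_{ij}}{\gamma_{ij}}-\frac{d\gamma_{ik}}{\gamma_{ik}}\Bigr)-\Bigl(\frac{d\rho_j}{2\rho_j}+dv_{ij}\Bigr).
\end{equation}
In matrix form, $\omega=(C^{-1}-G)\,d\gamma$ and $dv=A\,d\gamma$. Here $C$ is block diagonal with $N$ blocks $(\gamma_{ij}\delta_{jl}-\gamma_{ij}\gamma_{il})_{j,l<k}$, while $A$ and $G$ are the Jacobians of $(v_{ij})$ and $(v_{ij}+\frac12\log\rho_j)$ with respect to $\gamma$. The entries of $A$ and $G$ are rational functions, regular wherever all $\alpha_j$ and $\det\Sigma_j$ are non-zero. This includes the points $(x,\gamma^0)$ with $x$ general, and there $C=0$. So $I-CG$ is invertible over $\CC(x,\gamma)$, and
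\begin{equation}
\label{eq:W}
d\gamma=(I-CG)^{-1}C\,\omega,\qquad dv=W\omega,\qquad\text{where}\quad W=A(I-CG)^{-1}C.
\end{equation}

\begin{lemma}
\label{lem:W}
If $m,\lambda\in\CC^r$ are both non-zero, then $m^TW\lambda\ne0$ in $\CC(x,\gamma)$.
\end{lemma}

\begin{proof}
Suppose that $m^TW\lambda=0$ and $\lambda\ne0$. Put $\lambda_{ik}=0$ for all $i$, and fix an index $i$ for which $\lambda_{i1},\ldots,\lambda_{ik}$ are not all equal. Given any $h\le N$ and $l\le k$, we show that $m_{hl}=0$.

Choose $j$ with $\lambda_{ij}\ne\lambda_{il}$, and choose a clustering with $i,h\in I_j$. This is possible because $n+1\ge2$. Let $\gamma(t)$ agree with the hard assignment, except that
\[
\gamma_{ij}(t)=1-t\qquad\text{and}\qquad\gamma_{il}(t)=t.
\]
A dot denotes the derivative along this line at $t=0$, with $x$ fixed. Only the $i$th block of $C$ is non-zero at $\gamma(t)$, and multiplying out gives
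\[
C\lambda=t(1-t)(\lambda_{il}-\lambda_{ij})\,\dot\gamma .
\]
Divide $m^TW\lambda=0$ by $t$ and let $t\to0$. Since $I-CG\to I$, we obtain $m^TA\dot\gamma=0$. In other words,
\begin{equation}
\label{eq:dot}
\sum_{s=1}^N\sum_{a=1}^km_{sa}\,\dot u_{sa}=0
\end{equation}
for every $x$ whose clusters affinely span $\RR^n$.

Now shrink $I_l$. For $a\ne l$, the mean and covariance of component $a$ along $\gamma(t)$ do not depend on $\varepsilon$, so $\dot u_{sa}$ stays bounded. For component $l$, at $t=0$,
\[
\mu_l=0,\qquad\Sigma_l=\varepsilon^2I,\qquad\dot\mu_l=\frac{x_i}{|I_l|},\qquad\dot\Sigma_l=\frac{x_ix_i^T-\varepsilon^2I}{|I_l|}.
\]
Consequently,
\[
\dot u_{sl}=\frac1{2|I_l|}\Bigl(\frac{(x_s^Tx_i)^2}{\varepsilon^4}+\frac{2\,x_s^Tx_i-|x_s|^2}{\varepsilon^2}\Bigr).
\]
Multiplying (\ref{eq:dot}) by $\varepsilon^4$ and letting $\varepsilon\to0$ leaves $\sum_{s\notin I_l}m_{sl}(x_s^Tx_i)^2=0$. The polynomials $(x_s^Tx_i)^2$ are linearly independent, and $h\notin I_l$. Hence $m_{hl}=0$. \qed
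\end{proof}

\begin{proof}[of Theorem~\ref{thm:dichotomy}]
Let $R\subseteq\CC^r$ be as in Lemma~\ref{lem:ax}. If $R=0$, then the entries of $\omega$ are linearly independent, and so are those of $d\gamma$. If $R=\CC^r$, then $\omega=0$, and (\ref{eq:W}) gives $d\gamma=0$. By (A1), these are the two alternatives in the theorem.

In every other case there are non-zero vectors $m\in R$ and $\lambda\in\CC^r$ such that $\lambda$ annihilates $R$. By Lemma~\ref{lem:ax}, $m^Tv$ is algebraic over $K$. Thus
\[
0=d(m^Tv)=m^TW\omega .
\]
So $m^TW$ is a relation among the $\omega_{ij}$. By Lemma~\ref{lem:ax} again, it is an $\FF$-linear combination of vectors in $R$. Then $m^TW\lambda=0$, which Lemma~\ref{lem:W} forbids. \qed
\end{proof}

\begin{corollary}
\label{cor:closed}
The entries of $\gamma$ are algebraically independent over every closed-form extension of $\CC(x)$.
\end{corollary}

\begin{proof}
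Otherwise there is a step $K\subseteq K'$ in the tower such that the entries are independent over $K$ but not over $K'$. By Theorem~\ref{thm:dichotomy}, they are algebraic over $K'$. Then $K'$ has transcendence degree at least $r$ over $K$, so the step is of type (II).

Both fields have constant field $\CC$, so $K'$ is a Picard--Vessiot extension of $K$. We use its Galois theory \cite[Chapter~VI]{Kol}. The differential automorphisms of $K'$ over $K$ form a linear algebraic group $\mathcal G$ over $\CC$. If $H$ is a connected closed subgroup, then its fixed field $L$ is differential, $L$ is algebraically closed in $K'$, and $K'$ has transcendence degree $\dim H$ over $L$. The fixed field of the identity component $\mathcal G^\circ$ is algebraic over $K$.

Let $F$ be the minimal polynomial of $\gamma_{11}$ over $K'$, and take any such $H$ of dimension one. Since $r>1$, the entries of $\gamma$ are dependent over $L$. By Theorem~\ref{thm:dichotomy}, they are algebraic over $L$. Now $F$ divides the minimal polynomial of $\gamma_{11}$ over $L$. So the coefficients of $F$ are algebraic over $L$, and hence they are fixed by $H$.

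These subgroups $H$ generate $\mathcal G^\circ$. Indeed, each element of $\mathcal G^\circ$ is the product of an element of a torus and a unipotent element. A torus is a product of one-dimensional tori, and a non-trivial unipotent element lies in a closed subgroup isomorphic to $(\CC,+)$. It follows that the coefficients of $F$ are fixed by $\mathcal G^\circ$. They are therefore algebraic over $K$, and so is $\gamma_{11}$. This contradicts independence over~$K$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:functions}]
The hypothesis says that $N>2p$, and it implies $N\ge k(n+1)$ and $N\ge M$. By Theorem~\ref{thm:free}(a), the branch is free. After relabeling, the chosen components are $1,\ldots,k-1$. Let $K$ be a closed-form extension of $\CC(x)$, possibly $\CC(x)$ itself.

The $(k-1)M$ parameters of the chosen components generate the same field over $K$ as the $(k-1)M$ quantities
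\begin{equation}
\label{eq:linear}
\alpha_jE_j[P]=\frac1N\sum_iP(x_i)\,\gamma_{ij},
\end{equation}
where $j<k$ and $P$ runs over the monomials of degree $\le2$. Since $N\ge M$, the $N\times M$ matrix $(P(x_i))$ has rank $M$ over $\CC(x)$. So (\ref{eq:linear}) is a list of linearly independent linear forms in $\gamma$ with coefficients in $K$. By Corollary~\ref{cor:closed}, they are algebraically independent over $K$, and hence so are the parameters. Finally, (\ref{eq:match}) expresses $\alpha_k$, $\alpha_k\mu_k$ and $\alpha_k(\Sigma_k+\mu_k\mu_k^T)$ as polynomials in the other components and the data. \qed
\end{proof}

\section{Conclusion}

For algebraic data, the only critical points of a Gaussian mixture likelihood with algebraic means and covariances are the trivial ones. When $N>2p$, the MLE satisfies no algebraic relations beyond the consequences of (\ref{eq:match}), even with closed-form coefficients. Its transcendence degree $(k-1)\binom{n+2}{2}$ is then independent of the sample size and of the branch. In this sense it can stand in for the missing ML degree.

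\begin{remark} \rm
Once derivatives are included, the transcendence degree does grow with $N$. Take a free branch with $N\ge k(n+1)$ and any $g\in\CC(x,\gamma)\setminus\CC(x)$, for instance one coordinate of the MLE. The differential field $K$ generated by $g$ over $\CC(x)$ has transcendence degree exactly $N(k-1)$ over $\CC(x)$. For the lower bound, note that the entries of $\gamma$ are dependent over $K$, and hence algebraic over $K$ by Theorem~\ref{thm:dichotomy}. For the upper bound, differentiate (\ref{eq:exp}) logarithmically. This shows that $(C^{-1}-G)\,\partial\gamma$ has entries in $\CC(x,\gamma)$, so $\CC(x,\gamma)$ is a differential field that contains $K$. In particular, the bound in type (I) cannot be raised.
\end{remark}

\begin{remark} \rm
Theorem~\ref{thm:functions} needs some lower bound on $N$, because the transcendence degree is at most $N(k-1)$. We do not claim that our bound is optimal. For $k(n+1)\le N\le 2p$, our proof covers the branch of Theorem~\ref{thm:free}(b), where (\ref{eq:linear}) gives transcendence degree $(k-1)\min(N,M)$ over every closed-form extension. We do not know whether all branches are free in this range.
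\end{remark}

There are only countably many polynomials over $\QQ$. So Theorem~\ref{thm:functions} implies that the numbers $\hat\theta(x)$ have transcendence degree $(k-1)\binom{n+2}{2}$ over $\QQ(x)$ for almost every sample $x\in U$. For a rational sample, Theorem~\ref{thm:numbers} gives transcendence degree at least one, and Example~\ref{ex:four} attains this value. Whether some rational sample attains the full value remains open.

\begin{thebibliography}{99}

\bibitem{ADS} C.~Am\'endola, M.~Drton and B.~Sturmfels: Maximum likelihood estimates for Gaussian mixtures are transcendental, MACIS 2015, Lecture Notes in Computer Science {\bf 9582}, Springer, 2016, 579--590. arXiv:1508.06958.

\bibitem{AR} C.~Am\'endola and J.~I.~Rodriguez: A ridgeline correspondence criterion: the number of modes of a Gaussian mixture is finite, arXiv:2608.28558.

\bibitem{Ax} J.~Ax: On Schanuel's conjectures, Annals of Mathematics {\bf 93} (1971) 252--268.

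\bibitem{Bak} A.~Baker: {\em Transcendental Number Theory}, Cambridge University Press, 1975.

\bibitem{Bis} C.~M.~Bishop: {\em Pattern Recognition and Machine Learning}, Springer, 2006.

\bibitem{DSS} M.~Drton, B.~Sturmfels and S.~Sullivant: {\em Lectures on Algebraic Statistics}, Oberwolfach Seminars {\bf 39}, Birkh\"auser, 2009.

\bibitem{GHK} A.~Grosdos, A.~Heaton, K.~Kubjas, O.~Kuznetsova, G.~Scholten and M.-\c{S}.~Sorea: Exact solutions in log-concave maximum likelihood estimation, Advances in Applied Mathematics {\bf 143} (2023) 102448.

\bibitem{Kir} J.~Kirby: Exponential algebraicity in exponential fields, Bulletin of the London Mathematical Society {\bf 42} (2010) 879--890.

\bibitem{Kol} E.~R.~Kolchin: {\em Differential Algebra and Algebraic Groups}, Academic Press, 1973.

\bibitem{HGD} H.~Nakayama, K.~Nishiyama, M.~Noro, K.~Ohara, T.~Sei, N.~Takayama and A.~Takemura: Holonomic gradient descent and its application to the Fisher--Bingham integral, Advances in Applied Mathematics {\bf 47} (2011) 639--658.

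\bibitem{Nis} K.~Nishioka: A note on the transcendency of Painlev\'e's first transcendent, Nagoya Mathematical Journal {\bf 109} (1988) 63--67.

\bibitem{Oku} A.~Okuno: Unconditional finiteness of the number of critical points of Gaussian mixture densities, arXiv:2608.30334.

\bibitem{PS} Y.~Polyanskiy and M.~Sellke: Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior, arXiv:2503.20193.

\bibitem{Ros69} M.~Rosenlicht: On the explicit solvability of certain transcendental equations, Publications Math\'ematiques de l'IH\'ES {\bf 36} (1969) 15--22.

\bibitem{Ros76} M.~Rosenlicht: On Liouville's theory of elementary functions, Pacific Journal of Mathematics {\bf 65} (1976) 485--492.

\bibitem{Ume} H.~Umemura: Second proof of the irreducibility of the first differential equation of Painlev\'e, Nagoya Mathematical Journal {\bf 117} (1990) 125--171.

\end{thebibliography}

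\end{document}
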